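\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{algorithm}{Algorithm}
\newtheorem*{problem}{Problem}
\newtheorem{remark}{Remark}[section]
\newtheorem*{examA}{Example~A}
\newtheorem*{examB}{Example~B}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\begin{document}
\title[Counting controls for equations with moving singularities]{The number of controls of a scalar differential equation with a moving singularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $u_\lambda$ solve a scalar equation $u'=f(t,u,\lambda)$ with a singularity at $t=\theta(\lambda)$. We study the number $N(p)$ of parameters $\lambda$ in a compact interval for which $\int_0^{\theta(\lambda)}u_\lambda=p$. We assume that $(\theta-t)|f|\le |u|/a+C$ and $(\theta-t)f_u\le L$, with $a>1$ and $L\ge1$, and that the data satisfy scale-invariant $C^r$ bounds. The answer is governed by $\sigma=r(a-1)/(aL-1)$. If $\sigma>1$, then $N\in L^q$ for $1\le q<\sigma$, and all targets $p$ outside a set of Hausdorff dimension at most $1/\sigma$ have finitely many controls, all nondegenerate. Integrability can fail for any $q>\sigma$, and if $\sigma<1$, then $N$ can be infinite on a set of positive measure. When the bounds hold for every $r$, the exceptional targets have dimension zero, although the control functional may be nowhere monotone. For systems of two equations the finiteness result is false.
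\end{abstract}
\maketitle

\section{Introduction and preliminaries}

When a parameter of a differential equation is tuned so that some quantity takes a prescribed value, the existence of a suitable parameter is only the first question. One also wants to know whether such parameters are few and isolated.

For equations with moving singularities, existence was studied by Precup, Stan and Du \cite{psd}. They consider the scalar problem
\begin{equation}\label{pb}
\begin{cases}
u'(t)=f(t,u(t),\lambda),\quad t\in[0,\theta(\lambda)),\\
u(0)=u_0(\lambda),
\end{cases}
\end{equation}
where $f$ is singular at $t=\theta(\lambda)>0$, together with the functional
\[
\varphi(\lambda)=\int_0^{\theta(\lambda)}u_\lambda(t)\,dt
\]
of its solution $u_\lambda$. A \emph{control} for the target $p\in\mathbb R$ is a solution of $\varphi(\lambda)=p$. Under continuity and Lipschitz assumptions and the growth condition
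\begin{equation}\label{h3}
|f(t,x,\lambda)|\le\frac{|x|}{a(\theta(\lambda)-t)}+C_\lambda,\qquad a>1,
\end{equation}
they prove that $\varphi$ is continuous, and they find a control by bisection between a lower and an upper solution.

There are two reasons to go further.
\begin{description}
\item[(a)] Continuity tells us only that the set of controls is closed. It could be a Cantor set.
\item[(b)] The bisection stops when $|\varphi(\lambda)-p|$ is small. This bounds the distance from $\lambda$ to a control linearly only if $\varphi$ crosses the level $p$ with a definite slope.
\end{description}

Throughout, $\lambda$ ranges over a compact interval $I\subset(0,\infty)$, for instance the one between a lower and an upper solution, and
\[
N(p)=\#\{\lambda\in I:\varphi(\lambda)=p\}.
\]
We call $p$ \emph{regular} if every control for $p$ is an interior point of $I$ at which $\varphi$ has a finite nonzero derivative. Otherwise $p$ is \emph{irregular}. The controls of a regular target are isolated, so their number is finite.

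\begin{problem}[counting problem]
Are most targets regular, and how large can $N$ be?
\end{problem}

To state our assumptions we send the singular point to infinity. Put
\[
t=\theta(\lambda)(1-e^{-y}),\qquad g(y,x,\lambda)=(\theta(\lambda)-t)f(t,x,\lambda),\qquad y\ge0,
\]
and write $\langle x\rangle=\sqrt{1+x^2}$. Let $r\ge1$ be an integer.

\begin{itemize}
\item[\textbf{(H1)}] We have $\theta,u_0\in C^r(I)$. For $0\le i+j\le r$, the derivatives $\partial_x^i\partial_\lambda^jg$ exist and are continuous on $[0,\infty)\times\mathbb R\times I$, and
\[
|\partial_x^i\partial_\lambda^jg(y,x,\lambda)|\le C\langle x\rangle^{1-i}.
\]
\item[\textbf{(H2)}] There is $a>1$ such that $|g(y,x,\lambda)|\le |x|/a+C$.
\item[\textbf{(H3)}] There is $L\ge1$ such that $\partial_xg(y,x,\lambda)\le L$.
\end{itemize}

Condition \eqref{h3}, with $C_\lambda$ continuous, implies (H2). Condition (H3) only names a constant, since it follows from (H1) for some $L$. We set
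\[
b=\frac1a,\qquad \sigma=r\,\frac{a-1}{aL-1}=r\,\frac{1-b}{L-b}.
\]

Our main result, Theorem \ref{main}, assumes (H1)--(H3) and $\sigma>1$. It states that the irregular targets have Hausdorff dimension at most $1/\sigma$, and that $N\in L^q(\mathbb R)$ for $1\le q<\sigma$. Theorem \ref{sharp} shows that the exponent $\sigma$ in the second assertion and the threshold $\sigma=1$ are optimal. If (H2) holds and (H1) holds for every $r$, the irregular targets have dimension zero. Even then, $\varphi$ can be monotone on no interval, and a residual set of targets in $\varphi(I)$ can have uncountably many controls (Example B).

For a function of class $C^r$, $r\ge2$, the conclusions of Theorem \ref{main} with $r$ in place of $\sigma$ belong to the theory of Sard \cite{sard} and Yomdin \cite{betti,yc}. Sard theorems are also known for nonsmooth subanalytic functions \cite{bdl}, and for $C^1$ maps that are well approximated by polynomials together with their derivatives \cite{lrt}. The functional of Example B belongs to none of these classes. We know of no earlier bound on the number of controls of \eqref{pb}.

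Several ideas in the proof come from elsewhere. Lemma \ref{words} is a version of the fact that monotone maps of an interval produce no entropy \cite{ks}, combined with Bowen's argument for fibred maps \cite{bowen}. Lemmas \ref{cut} and \ref{charts} follow Yomdin's reparametrization method \cite{volume}; see also Burguet \cite{burguet} for the case of curves. The principle that good piecewise polynomial approximation implies a Sard theorem is also due to Yomdin \cite{complexity,yc}, and Lemma \ref{sardlemma} is a form of it for continuous functions of one variable. The main new step is Theorem \ref{approx}, where the expansion of the flow is balanced against the growth of the unbounded solutions to give the exponent $\sigma$.

We begin with the basic estimates. For $y\ge y_0\ge0$, let $X(y,y_0,x,\lambda)$ be the solution of $\partial_yX=g(y,X,\lambda)$ that equals $x$ at $y_0$, and put
\[
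v(y,\lambda)=X(y,0,u_0(\lambda),\lambda),\qquad Z(y,y_0,z,\lambda)=\arsinh X(y,y_0,\sinh z,\lambda).
\]

\begin{lemma}\label{flow}
Assume \emph{(H1)--(H3)}. There are constants $B,V\ge1$ such that
\begin{equation}\label{growth}
\langle X\rangle\le Be^{b(y-y_0)}\langle x\rangle,\qquad 0<\partial_xX\le e^{L(y-y_0)},\qquad |Z-z|\le V(y-y_0).
\end{equation}
For $0\le y-y_0\le\tau$, the derivatives of $Z$ with respect to $(z,\lambda)$ of orders $1,\dots,r$ are bounded by a constant $D(\tau)$ independent of $y_0,z,\lambda$. The function $\varphi$ is continuous, and
\begin{equation}\label{phi}
\varphi(\lambda)=\theta(\lambda)\int_0^\infty e^{-y}v(y,\lambda)\,dy.
\end{equation}
\end{lemma}

\begin{proof}
By (H1), $g$ is globally Lipschitz in $x$, so $X$ is well defined. The first estimate follows from (H2) and Gr\"onwall's inequality. The second follows from $\partial_xX=\exp\int_{y_0}^y\partial_xg$.

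The map $Z$ is the flow of $G(y,z,\lambda)=g(y,\sinh z,\lambda)/\cosh z$. A derivative of the numerator in $(z,\lambda)$ of order at most $r$ is a sum of terms $\partial_x^i\partial_\lambda^jg$, each multiplied by $i$ factors equal to $\sinh z$ or $\cosh z$. By (H1) it is $O(\cosh z)$. Every derivative of $1/\cosh z$ is $O(1/\cosh z)$. Hence $G$ and its derivatives in $(z,\lambda)$ up to order $r$ are bounded. This gives $V$, and the variational equations give $D(\tau)$.

Finally, $u_\lambda(t)=v(y,\lambda)$ and $dt=\theta(\lambda)e^{-y}dy$, which gives \eqref{phi}. The integrand is $O(e^{-(1-b)y})$ uniformly in $\lambda$, so $\varphi$ is continuous.
\end{proof}

\begin{examA}
Let $\theta,u_0\in C^r(I)$ and $f=F(t,x,\lambda)/(\theta(\lambda)-t)$. Then (H1) holds if $F$ is $C^r$ up to $t=\theta(\lambda)$ and $|\partial_t^k\partial_x^i\partial_\lambda^jF|\le C\langle x\rangle^{1-i}$ for $i+j+k\le r$. For instance, if $m\in\mathbb R$, $a>1$ and $u_0$ is smooth, then
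\[
f(t,x,\lambda)=\frac{x\cos(\lambda+m\arctan x)}{a(\lambda-t)}
\]
satisfies (H2), and (H1) for every $r$. For the model $f=x/(a(\lambda-t))$ of \cite{psd} we may take $L=1$. Then $\sigma=r$, and $\varphi(\lambda)=\frac a{a-1}\lambda u_0(\lambda)$ is an arbitrary $C^r$ function.
\end{examA}

\begin{remark}
In general one cannot differentiate \eqref{phi} under the integral sign, however smooth the data are. The derivative $\partial_\lambda v$ can grow like $e^{Ly}$, which is not integrable against $e^{-y}$.
\end{remark}

Section 2 contains the proof of the main result. Section 3 applies it to the bisection algorithm and proves its optimality. Section 4 shows that it does not extend to systems.

We use two classical results. For a compact interval $J$ of length $|J|>0$, write
\[
[\psi]_{j,J}=|J|^j\max_J|\psi^{(j)}|.
\]
Note that $[\psi]_{j,J'}\le(|J'|/|J|)^j[\psi]_{j,J}$ if $J'\subset J$. By Taylor's formula, $\psi$ differs on $J$ by at most $[\psi]_{r,J}$ from a polynomial of degree less than $r$.

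\begin{theorem}[Landau--Kolmogorov inequality; see {\cite[Chapter 2]{dl}}]\label{landau}
There is a constant $K_r\ge1$ such that $[\psi]_{j,J}\le K_r([\psi]_{0,J}+[\psi]_{r,J})$ for all $J$, all $\psi\in C^r(J)$ and $0\le j\le r$.
\end{theorem}

\begin{theorem}[Banach, Zarecki; see {\cite[Chapters VII and IX]{saks}}]\label{banach}
Let $\varphi\in C(I)$. Then $N$ is measurable and $\int_{\mathbb R}N$ is the total variation of $\varphi$. A null set on which $\varphi$ has a finite derivative has a null image. If $\varphi$ has bounded variation and maps all null sets to null sets, then it is absolutely continuous.
\end{theorem}

\section{Auxiliary lemmas and the finiteness result}

In Subsections 2.1 and 2.2 we assume (H1)--(H3).

\subsection{Dependence of the solutions on $\lambda$}

Fix a time step $T\ge1$ with $e^2Be^{-(1-b)T}\le1$, and put $D=D(T)$. Let $C_r$ be the number of terms, counted with multiplicity, in the chain rule for the $r$-th derivative of a function of two variables along a curve. Fix $\delta\in(0,1/4]$ with
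\begin{equation}\label{delta}
(2D+1)\delta\le1,\qquad C_rD\delta\le1.
\end{equation}
Constants denoted by $C$ may depend on the data, on $T$ and on $\delta$. It is essential that the bases of the exponentials in Lemmas \ref{words} and \ref{charts} do not depend on $T$.

Put $z_n(\lambda)=\arsinh v(nT,\lambda)$. An \emph{itinerary of length $n$} is a tuple of integers $\mathbf i=(i_0,\dots,i_n)$ for which the set
\[
I(\mathbf i)=\{\lambda\in I:\lfloor z_k(\lambda)/\delta\rfloor=i_k\ \text{for }0\le k\le n\}
\]
is nonempty. The first lemma uses the order structure of the real line.

\begin{lemma}\label{words}
There are at most $C4^n$ itineraries of length $n$.
\end{lemma}

\begin{proof}
Choose an integer $m\ge1$ with $m(2VmT/\delta+3)\le(4/3)^m$. Divide $I$ into finitely many intervals $I'$ with $D(mT)|I'|\le\delta$. It suffices to count the itineraries of the points of one of them. Fix $\mu\in I'$.

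Given $k$ and $i_k$, consider the tuples
\begin{equation}\label{tuple}
\Big(\big\lfloor Z((k+j)T,kT,z,\mu)/\delta\big\rfloor\Big)_{j=1}^m,\qquad z\in[i_k\delta,(i_k+1)\delta).
\end{equation}
By \eqref{growth}, each entry is nondecreasing in $z$ and ranges over at most $2VmT/\delta+3$ consecutive integers. By monotonicity, the sum of the entries determines the tuple. So there are at most $(4/3)^m$ tuples.

Let $\lambda\in I'$ and $\lfloor z_k(\lambda)/\delta\rfloor=i_k$. We have $z_{k+j}(\lambda)=Z((k+j)T,kT,z_k(\lambda),\lambda)$, and replacing the last argument by $\mu$ changes this number by at most $\delta$ for $j\le m$. Hence the next $m$ entries of the itinerary of $\lambda$ differ by at most $1$ from those of one of the tuples \eqref{tuple}. Given $i_k$, there are therefore at most $3^m(4/3)^m=4^m$ possibilities for $(i_{k+1},\dots,i_{k+m})$. Since $i_0$ takes finitely many values, the lemma follows.
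\end{proof}

We say that a function $\psi\in C^r(J)$ is \emph{flat near $c$ on $J$} if
\[
|\psi-c|\le4\delta\ \text{ on }J,\qquad [\psi]_{j,J}\le\delta\quad(1\le j\le r).
\]

\begin{lemma}\label{cut}
There is an integer $A$, depending only on $r$, with the following property. If $[\psi]_{r,J}\le\delta$ and $c\in\mathbb R$, then $\{\lambda\in J:|\psi(\lambda)-c|\le\delta\}$ is covered by at most $A$ compact subintervals of $J$ on which $\psi$ is flat near $c$.
\end{lemma}

\begin{proof}
Take a polynomial $P$ of degree less than $r$ with $|\psi-P|\le\delta$ on $J$. The set $\{\lambda\in J:|P(\lambda)-c|\le3\delta\}$ has at most $r$ components. Keep those that meet $\{|\psi-c|\le\delta\}$. Since $|P-c|\le2\delta$ on this last set, they cover it and have positive length.

On such a component $J'$ we have $|\psi-c|\le4\delta$ and $[\psi]_{r,J'}\le\delta$. Theorem \ref{landau} gives $[\psi]_{j,J'}\le5K_r\delta$ for $1\le j\le r$. It remains to divide $J'$ into $\lceil5K_r\rceil$ equal parts.
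\end{proof}

To an itinerary we attach the numbers
\[
w_k=e^{-kT}\cosh(i_k\delta),\qquad
\Lambda_k=e^{LT}\frac{\cosh(i_k\delta)}{\cosh(i_{k+1}\delta)}=e^{(L-1)T}\frac{w_k}{w_{k+1}}.
\]
The weight $w_k$ will bound the part of \eqref{phi} beyond $kT$, and $\Lambda_k$ will bound the expansion in the $k$-th step. The function $\log\cosh$ is $1$-Lipschitz, so $\cosh(i_k\delta)$ is within a factor $e$ of $\langle v(kT,\lambda)\rangle$ for $\lambda\in I(\mathbf i)$. Thus \eqref{growth} and the choice of $T$ give
\begin{equation}\label{weights}
w_0\ge1,\qquad C^{-1}w_k\le w_{k+1}\le w_k,\qquad w_k\le Ce^{-(1-b)kT}.
\end{equation}
The last inequality says that $e^{nT}\le Cw_n^{-1/(1-b)}$. Since $L\ge1$, we obtain
\begin{equation}\label{product}
\Lambda_k\ge\frac{w_k}{w_{k+1}}\ge1,\qquad
\prod_{k<n}\Lambda_k=e^{(L-1)nT}\frac{w_0}{w_n}\le Cw_n^{-\frac{L-b}{1-b}}=Cw_n^{-r/\sigma}.
\end{equation}

\begin{lemma}\label{charts}
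For each itinerary $\mathbf i=(i_0,\dots,i_n)$ there is a family $\mathcal J(\mathbf i)$ of compact subintervals of $I$ that covers $I(\mathbf i)$ and has the following properties.
\begin{itemize}
\item[(i)] $\#\mathcal J(\mathbf i)\le C(10A)^nw_n^{-1/\sigma}$.
\item[(ii)] If $J\in\mathcal J(\mathbf i)$, then $|J|\le\delta^2$ and $z_n$ is flat near $i_n\delta$ on $J$.
\item[(iii)] If $n\ge1$, each $J\in\mathcal J(\mathbf i)$ lies in some $\hat J\in\mathcal J(i_0,\dots,i_{n-1})$ with $(|J|/|\hat J|)^r\le w_n/w_{n-1}$.
\end{itemize}
\end{lemma}

\begin{proof}
For $n=0$, divide $I$ into finitely many intervals $J$ with $|J|\le\delta^2$ and $[z_0]_{r,J}\le\delta$, and apply Lemma \ref{cut} with $c=i_0\delta$.

Now let $\mathbf i'=(i_0,\dots,i_{n+1})$ be an itinerary, and let $J\in\mathcal J(i_0,\dots,i_n)$ meet $I(\mathbf i')$. Write
\[
z_{n+1}(\lambda)=Z_n(z_n(\lambda),\lambda),\qquad Z_n(z,\lambda)=Z((n+1)T,nT,z,\lambda).
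\]
By (ii), $[z_{n+1}]_{1,J}\le D\delta+D\delta^2\le2D\delta$. Since $J$ meets $I(\mathbf i')$, it follows from \eqref{delta} that $|z_{n+1}-i_{n+1}\delta|\le1$ on $J$. Also $|z_n-i_n\delta|\le1$ on $J$. By \eqref{growth},
\[
0<\partial_zZ_n(z_n(\lambda),\lambda)\le e^{LT}\frac{\cosh z_n(\lambda)}{\cosh z_{n+1}(\lambda)}\le e^2\Lambda_n\qquad(\lambda\in J).
\]

Expand $|J|^rz_{n+1}^{(r)}$ by the chain rule. One term is $\partial_zZ_n\cdot|J|^rz_n^{(r)}$. Every other term is a derivative of $Z_n$ times a product of factors $|J|$ and $|J|^jz_n^{(j)}$, with at least one factor of the first kind or at least two of the second. By (ii), each such term is at most $D\delta^2$ in absolute value. Therefore
\[
[z_{n+1}]_{r,J}\le e^2\Lambda_n\delta+C_rD\delta^2\le9\Lambda_n\delta.
\]

Divide $J$ into $\lceil(9\Lambda_n)^{1/r}\rceil\le10\Lambda_n^{1/r}$ equal parts, and apply Lemma \ref{cut} on each part with $\psi=z_{n+1}$ and $c=i_{n+1}\delta$. The intervals obtained from all such $J$ form $\mathcal J(\mathbf i')$. They cover $I(\mathbf i')$ and satisfy (ii). Each is shorter than its parent $J$ by a factor of at least $\Lambda_n^{1/r}$, and their number is at most $10A\Lambda_n^{1/r}\,\#\mathcal J(i_0,\dots,i_n)$. Now (iii) and (i) follow from \eqref{product}.
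\end{proof}

\subsection{The approximation of $\varphi$}

\begin{theorem}\label{approx}
Assume \emph{(H1)--(H3)}, and let $s>1/\sigma$. There is a constant $C$ such that, for every $\varepsilon\in(0,1]$, the interval $I$ can be divided into at most $C\varepsilon^{-s}$ compact intervals, on each of which $\varphi$ differs by at most $\varepsilon$ from a polynomial of degree less than $r$.
\end{theorem}

\begin{proof}
Since $A$ depends only on $r$, we can take $T$ so large that
\[
s':=\frac1\sigma+\frac{\log(40A)}{(1-b)T}<s.
\]

Let $J\in\mathcal J(i_0,\dots,i_n)$, and let $J=J_n\subset J_{n-1}\subset\dots\subset J_0$ be the intervals given by Lemma \ref{charts}(iii). Split \eqref{phi} as $\varphi=\sum_{k<n}\varphi_k+R_n$, where $\varphi_k(\lambda)=\Psi_k(z_k(\lambda),\lambda)$ and
\[
\Psi_k(z,\lambda)=\theta(\lambda)\int_{kT}^{(k+1)T}e^{-y}\sinh Z(y,kT,z,\lambda)\,dy.
\]
By \eqref{growth}, $|R_n|\le Ce^{-nT}\cosh z_n\le Cw_n$ on $J$. By Lemma \ref{flow}, the derivatives of $\Psi_k$ up to order $r$ are bounded by $Ce^{-kT}\cosh z$. Since $z_k$ is flat near $i_k\delta$ on $J_k$, the chain rule gives $[\varphi_k]_{r,J_k}\le Cw_k$. Hence
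\[
[\varphi_k]_{r,J}\le\Big(\frac{|J|}{|J_k|}\Big)^r[\varphi_k]_{r,J_k}\le\frac{w_n}{w_k}\,Cw_k=Cw_n.
\]
So there is a polynomial $P$ of degree less than $r$ with
\begin{equation}\label{error}
|\varphi-P|\le C(n+1)w_n\quad\text{on }J.
\end{equation}

Let $\eta\in(0,1)$. Stop the itinerary of each $\lambda\in I$ at the first $n$ for which $w_n\le\eta$. By \eqref{weights}, such an $n$ exists, and
\[
C^{-1}\eta\le w_n\le\eta,\qquad 1\le n\le n_\eta:=\frac{\log(1/\eta)}{(1-b)T}+C.
\]
The families $\mathcal J(\mathbf i)$ of the stopped itineraries together cover $I$. By Lemmas \ref{words} and \ref{charts}, they contain at most
\[
C\sum_{n\le n_\eta}4^n(10A)^n\eta^{-1/\sigma}\le C\eta^{-s'}
\]
intervals. On each of them the error in \eqref{error} is at most $C(n_\eta+1)\eta\le C'\eta^{s'/s}$, where we may take $C'>1$.

Choose $\eta$ with $C'\eta^{s'/s}=\varepsilon$. The endpoints of the covering intervals divide $I$ into at most $C\varepsilon^{-s}$ pieces, and each piece lies in one of the covering intervals.
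\end{proof}

\subsection{The number of controls}

Theorem \ref{approx} says nothing directly about derivatives of $\varphi$. The next lemma recovers them at the controls of most targets.

\begin{lemma}\label{sardlemma}
Let $\varphi\in C(I)$ satisfy the conclusion of Theorem \ref{approx} for some $s\in(0,1)$. Then the irregular targets have Hausdorff dimension at most $s$, and $N\in L^q(\mathbb R)$ for $1\le q<1/s$.
\end{lemma}

\begin{proof}
For $k\ge0$, take the pieces and polynomials corresponding to $\varepsilon=2^{-k}$. Let $F_k$ consist of the endpoints of the pieces and, for each piece with a nonconstant polynomial $P$, of those real parts of complex zeros of $P'$ that lie in the piece. Then $\#F_k\le C2^{ks}$.

\smallskip
\emph{Step 1: regularity.} Fix $\kappa\in(0,1/2)$, and put
\[
\eta_k=2^{-(1-2\kappa)k},\qquad d_k=2^{-(1-\kappa)k}.
\]
Let $\mathcal E$ be the set of $p$ such that $\dist(p,\varphi(F_k))\le\eta_k$ for infinitely many $k$. The series $\sum_k\#F_k\,\eta_k^d$ converges for $d>s/(1-2\kappa)$, so $\dim_H\mathcal E\le s/(1-2\kappa)$. As $\kappa$ is arbitrary, it suffices to show that every $p\notin\mathcal E$ is regular.

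Let $\varphi(\lambda^*)=p\notin\mathcal E$, and let $k$ be large. Then $\rho_k=\dist(\lambda^*,F_k)>0$, so $\lambda^*$ is interior to $I$. The interval $[\lambda^*-\rho_k,\lambda^*+\rho_k]$ lies in one piece, whose polynomial we call $P_k$. One of its endpoints is a point $\mu\in F_k$, and
\begin{equation}\label{rise}
|P_k(\mu)-P_k(\lambda^*)|\ge\eta_k-2^{1-k}\ge\eta_k/2.
\end{equation}
Thus $P_k$ is not constant. By the definition of $F_k$, all complex zeros of $P_k'$ are at distance at least $\rho_k$ from $\lambda^*$. Put $m_k=P_k'(\lambda^*)\ne0$. Factoring $P_k'$, we get
\[
\Big|\frac{P_k'(\lambda^*+h)}{m_k}-1\Big|\le\Big(1+\frac{|h|}{\rho_k}\Big)^r-1\le(2^r-1)\frac{|h|}{\rho_k}\qquad(|h|\le\rho_k).
\]
Together with \eqref{rise}, this gives $|m_k|\rho_k\ge2^{-r-1}\eta_k$. By integration it then gives
\[
|\varphi(\lambda^*+h)-p-m_kh|\le2^{1-k}+4^r\frac{(m_kh)^2}{\eta_k}\qquad\text{if }|m_kh|\le2^{-r-1}\eta_k.
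\]
Since $d_k/\eta_k\to0$ and $d_k^2/\eta_k=2^{-k}$, for all large $k$ we have
\begin{equation}\label{linear}
|\varphi(\lambda^*+h)-p-m_kh|\le C2^{-k}\qquad\text{if }|m_kh|\le2d_k.
\end{equation}

Put $M_k=\max(|m_k|,|m_{k+1}|)$, and use \eqref{linear} for $k$ and $k+1$ with $h=d_k/M_k$. This yields
\[
|m_{k+1}-m_k|\le C2^{-\kappa k}M_k.
\]
Hence $M_k\le2|m_k|$ for large $k$, and $\sum|m_{k+1}/m_k-1|<\infty$. So $m_k$ converges to a finite limit $m\ne0$. For small $h\ne0$, choose $k$ with $d_{k+1}<|mh|\le d_k$. Then \eqref{linear} applies, and
\[
|\varphi(\lambda^*+h)-p-mh|\le C2^{-\kappa k}|mh|+|m_k-m|\,|h|=o(|h|).
\]
Thus $\varphi'(\lambda^*)=m\ne0$, and $p$ is regular.

\smallskip
\emph{Step 2: integrability.} By Step 1, $N(p)<\infty$ for almost every $p$. For such a $p$, let $U$ be the open interval between two consecutive controls. Let $k\ge0$ be the least integer with $\sup_U|\varphi-p|>2^{1-k}$.

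The interval $U$ contains a point $\mu\in F_k$. Otherwise $\varphi$ would be within $2^{-k}$ of a monotone polynomial on $\overline U$, and since $\varphi=p$ at both ends, we would have $|\varphi-p|\le2^{1-k}$ on $U$. If $k\ge1$, the minimality of $k$ gives $|\varphi(\mu)-p|\le2^{2-k}$. The intervals $U$ are disjoint, so
\[
N(p)\le1+\#F_0+\sum_{k\ge1}\sum_{\mu\in F_k}\mathbf 1_{\{|p-\varphi(\mu)|\le2^{2-k}\}}.
\]
The function $N$ vanishes outside the bounded set $\varphi(I)$. By Minkowski's inequality,
\[
\|N\|_{L^q}\le C+C\sum_{k\ge1}2^{ks}2^{-k/q}<\infty\qquad(1\le q<1/s).\qedhere
\]
\end{proof}

We can now answer the counting problem.

\begin{theorem}\label{main}
Assume \emph{(H1)--(H3)} and $\sigma=r(a-1)/(aL-1)>1$. Then:
\begin{itemize}
\item[(i)] every target outside a set of Hausdorff dimension at most $1/\sigma$ is regular, and so has finitely many controls in $I$;
\item[(ii)] $N\in L^q(\mathbb R)$ for $1\le q<\sigma$;
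\item[(iii)] $\varphi$ is absolutely continuous on $I$.
\end{itemize}
In particular, if \emph{(H2)} holds and \emph{(H1)} holds for every $r$, then the irregular targets have Hausdorff dimension zero, and $N\in L^q(\mathbb R)$ for all $q\in[1,\infty)$.
\end{theorem}

\begin{proof}
For (i) and (ii), combine Theorem \ref{approx} with Lemma \ref{sardlemma}, and let $s$ decrease to $1/\sigma$. By (ii) and Theorem \ref{banach}, $\varphi$ has bounded variation. The points where $\varphi$ has no finite derivative are mapped to irregular targets, which form a null set. So (iii) also follows from Theorem \ref{banach}. For the last assertion, fix $L$ and let $r\to\infty$.
\end{proof}

\section{Approximate solving and optimality of the result}

We first apply Theorem \ref{main} to the algorithm of \cite{psd}.

\begin{algorithm}[Bisection]
Start from $\underline\lambda,\overline\lambda\in I$ with $\varphi(\underline\lambda)<p<\varphi(\overline\lambda)$, and a tolerance $\varepsilon\in(0,1)$. At each step let $\lambda=(\underline\lambda+\overline\lambda)/2$. If $|\varphi(\lambda)-p|\le\varepsilon$, return $\lambda$. Otherwise replace $\underline\lambda$ by $\lambda$ if $\varphi(\lambda)<p$, and $\overline\lambda$ by $\lambda$ if $\varphi(\lambda)>p$.
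\end{algorithm}

\begin{theorem}\label{bisection}
Assume \emph{(H1)--(H3)} and $\sigma>1$. For every $p\in\varphi(I)$ outside a set of Hausdorff dimension at most $1/\sigma$, there is $C_p\ge1$ such that
\begin{equation}\label{twosided}
C_p^{-1}\dist(\lambda,\varphi^{-1}(p))\le|\varphi(\lambda)-p|\le C_p\dist(\lambda,\varphi^{-1}(p))\qquad(\lambda\in I).
\end{equation}
For such a $p$, the algorithm stops after at most $\log_2(1/\varepsilon)+O(1)$ steps and returns a point within $C_p\varepsilon$ of a control.
\end{theorem}

\begin{proof}
Let $p$ be regular. Near each of its finitely many controls, \eqref{twosided} holds because the derivative there is finite and nonzero. Elsewhere it holds by compactness. By the intermediate value theorem, the midpoint computed at step $k$ is within $2^{-k}|I|$ of a control. Its residual is therefore at most $C_p2^{-k}|I|$, which bounds the number of steps. The left inequality in \eqref{twosided} bounds the error.
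\end{proof}

All our counterexamples use the following construction. Take $I=[1,2]$, $\theta(\lambda)=\lambda$, $0<\beta<b$ and $\nu=1-\beta$. Put
\[
E(y,\lambda)=\rho(\lambda)\lambda^{-1}e^{\beta y},\qquad\text{where }\rho(\lambda)=1\text{ or }\rho(\lambda)=\lambda.
\]
Let $W(y,\zeta,\lambda)$ be smooth, with each derivative in $(\zeta,\lambda)$ bounded, and suppose that
\begin{equation}\label{W}
|W|\le(b-\beta)/2,\qquad W=0\ \text{ for }|\zeta|\ge1/2.
\end{equation}
Given $\zeta_0\in C^r(I)$, define
\begin{equation}\label{model}
g(y,x,\lambda)=\beta x+E\,W(y,x/E-1,\lambda),\qquad u_0(\lambda)=E(0,\lambda)(1+\zeta_0(\lambda)).
\end{equation}

On the support of the second term of $g$ we have $E/2\le|x|\le3E/2$, and always $E\ge1/2$. Each $x$-derivative of this term produces a factor $1/E$, and $\lambda$-derivatives produce bounded factors. Hence (H1) holds. Moreover $|g|\le|x|/a$, so both (H2) and \eqref{h3} hold, and $\partial_xg=\beta+\partial_\zeta W$. For fixed $x\ne0$ and $t$ near $\lambda$ we have $f=\beta x/(\lambda-t)$, so $f$ is indeed singular at $t=\lambda$.

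The solution is $v=E(1+\zeta)$, where $\partial_y\zeta=W(y,\zeta,\lambda)$ and $\zeta(0,\lambda)=\zeta_0(\lambda)$. By \eqref{phi},
\begin{equation}\label{phimodel}
\varphi(\lambda)=\rho(\lambda)\Big(\frac1\nu+\int_0^\infty e^{-\nu y}\zeta(y,\lambda)\,dy\Big).
\end{equation}
Below, $\kappa>0$ is a constant small enough for \eqref{W} to hold. We let $\chi$ be a smooth even function, nonincreasing on $[0,\infty)$, equal to $1$ on $[-\kappa,\kappa]$ and to $0$ outside $(-2\kappa,2\kappa)$.

\begin{theorem}\label{sharp}
Let the integer $r\ge1$ and the numbers $a>1$, $L\ge1$ be given.
\begin{itemize}
\item[(i)] For every $q>\sigma$ there is a problem \eqref{pb} satisfying \emph{(H1)--(H3)} and \eqref{h3} for which $\int_{\mathbb R}N^q=\infty$.
\item[(ii)] If $\sigma<1$, there is a problem satisfying the same conditions for which $N=\infty$ on a set of positive measure.
\end{itemize}
\end{theorem}

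\begin{proof}
Take $W=(L-\beta)\zeta\chi(\zeta)$. Since $\zeta\chi'(\zeta)\le0$, (H3) holds. Put $\gamma=\nu/(L-\beta)$, and note that $r\gamma\to\sigma$ as $\beta\to b$.

The integral in \eqref{phimodel} equals $\mathcal H(\zeta_0(\lambda))$ for an odd function $\mathcal H$. A solution starting at $\xi\in(0,\kappa]$ is nondecreasing and reaches $\kappa$ at time $(L-\beta)^{-1}\log(\kappa/\xi)$. Hence
\begin{equation}\label{cusp}
\mathcal H(\xi)\ge\frac\kappa\nu\Big(\frac\xi\kappa\Big)^\gamma\qquad(0<\xi\le\kappa).
\end{equation}

Construct a Cantor set $\mathcal K\subset I$ by removing, at stage $n\ge1$, an open gap of length $\ell_n=2^{-n}n^{-2}$ from the middle of each of the $2^{n-1}$ remaining intervals. Its measure is $1-\pi^2/12>0$. Fix $\omega\in C_c^\infty(0,1)$ with range $[-1,1]$. Put $\zeta_0=0$ on $\mathcal K$, and
\[
\zeta_0(\lambda)=\frac{\kappa\ell_n^r}{n}\,\omega\Big(\frac{\lambda-c}{\ell_n}\Big)\quad\text{on each gap }(c,c+\ell_n)\text{ of stage }n.
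\]
These bumps have disjoint supports and $C^r$ norms $O(1/n)$, so $\zeta_0\in C^r(I)$. By \eqref{cusp}, on each gap of stage $n$ the function $\mathcal H\circ\zeta_0$ takes a value at least $h_n$ and a value at most $-h_n$, where
\[
h_n=\kappa\nu^{-1}(\ell_n^r/n)^\gamma=2^{-r\gamma n+o(n)}.
\]

(i) Take $\rho=1$, and choose $\beta$ with $r\gamma<q$. Then $N(p)\ge2^{n-1}$ for $|p-1/\nu|\le h_n$. Therefore $\int N^q\ge2^{(n-1)q}h_n$, which tends to infinity.

(ii) Take $\rho(\lambda)=\lambda$, and choose $\beta$ with $r\gamma<1$. Let $\lambda^*\in\mathcal K$ and $p=\lambda^*/\nu$. Then
\[
\varphi(\lambda)-p=(\lambda-\lambda^*)/\nu+\lambda\,\mathcal H(\zeta_0(\lambda)).
\]
For each $n$, some gap of stage $n$ lies entirely within $2^{1-n}$ of $\lambda^*$. For large $n$ we have $h_n>2^{1-n}/\nu$, so $\varphi-p$ changes sign in that gap. Thus $N=\infty$ on $\nu^{-1}\mathcal K$.
\end{proof}

The next example shows that, for smooth data, ``dimension zero'' in Theorem \ref{main} cannot be replaced by ``countable'' or by ``meagre''.

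\begin{examB}
\emph{For every $a>1$ there is a problem satisfying \eqref{h3}, and \emph{(H1)} for every $r$, such that $\varphi$ is monotone on no interval and a residual set of targets in $\varphi(I)$ have uncountably many controls.}

Take $\rho=1$ and $\zeta_0=0$. Let $(\lambda_j)$ be a sequence in $(1,2)$ whose even and odd subsequences are both dense. We choose successive disjoint intervals $[y_j,y_j']$ with $y_j\to\infty$, and smooth functions $\alpha_j,K_j\ge0$ with compact support in $(y_j,y_j')$. We require that $\alpha_j,|\alpha_j'|,|K_j'|\le1$, and that $\alpha_j=1$ near the support of $K_j$. Put
\[
W=\chi(\zeta)\big(K_j'(y)\zeta+(-1)^j\kappa\,\alpha_j'(y)(\lambda-\lambda_j)\big)\quad\text{for }y\in[y_j,y_j'],
\]
and $W=0$ for all other $y$. If $\Phi_\tau$ denotes the flow of $\zeta\chi(\zeta)$, the solution is
\[
\zeta(y,\lambda)=\Phi_{K_j(y)}\big((-1)^j\kappa\,\alpha_j(y)(\lambda-\lambda_j)\big)\quad\text{on }[y_j,y_j'],
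\]
and it vanishes for all other $y$. In particular $|\zeta|\le2\kappa$. Thus $\varphi=1/\nu+\sum_j\psi_j$, where the contribution $\psi_j$ of $[y_j,y_j']$ is smooth, and
\[
(-1)^j\psi_j'(\lambda_j)=\kappa\int_{y_j}^{y_j'}\alpha_j(y)e^{K_j(y)-\nu y}\,dy,\qquad
\sum_{i>j}|\psi_i|\le\frac{2\kappa}\nu e^{-\nu y_{j+1}}.
\]

The choices are made inductively. Given $y_j$, the last integral can be made arbitrarily large by letting $K_j'=1$ on a long interval starting at $y_j+4$, because $\nu<1$. So we can arrange that $S_j=\psi_1+\dots+\psi_j$ satisfies $(-1)^jS_j'(\lambda_j)>0$. Pick $\lambda_j'\in I$ with $\lambda_j<\lambda_j'<\lambda_j+1/j$ and
\[
(-1)^j\big(S_j(\lambda_j')-S_j(\lambda_j)\big)>0.
\]
Then take $y_{j+1}$ so large that the same inequality holds for $\varphi$, whatever the later choices are. The resulting $\varphi$ is monotone on no interval.

The assertion about targets is a known property of such functions \cite{garg}; we recall the argument. For an open interval $J\subset I$, the targets with exactly one control in $J$ form a nowhere dense set. Indeed, any neighbourhood of such a target contains $\varphi(J')$ for some interval $J'\subset J$, and $\varphi(J')$ contains an interval of values taken at least twice in $J'$. Remove these sets for all $J$ with rational endpoints, and remove $\varphi(1)$ and $\varphi(2)$. For every remaining $p\in\varphi(I)$, the nonempty compact set $\varphi^{-1}(p)$ has no isolated point, so it is uncountable.
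\end{examB}

\section{Failure of the extension to systems}

Let $u$ now take values in $\mathbb R^2$, and let $\varphi$ be the integral of its first component. Conditions (H1) and (H2) still make sense, with $\partial_x^i$ standing for any derivative of order $i$ in $x$, and $\varphi$ is still continuous. However, the flow may now contain a horseshoe. Chaotic dynamics is a known source of rough discounted sums \cite{kmy}, and here it destroys Theorem \ref{main}.

\begin{theorem}\label{systems}
For every $a>1$ there is a system of two equations satisfying \eqref{h3}, and \emph{(H1)} for every $r$, for which every target in a nonempty open interval has uncountably many controls.
\end{theorem}

\begin{proof}
We use \eqref{W} and \eqref{model} with $\rho=1$, with $x,\zeta,W\in\mathbb R^2$, and with the vector $(1,0)$ in place of $1$ in \eqref{model}. The assumptions are checked as before, and \eqref{phimodel} holds with the first component of $\zeta$.

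Define $T$ by $e^{-\nu T}=\omega$, where $\omega=2^{-1/2}$. Let $k\ge0$ be smooth and $T$-periodic, with $k=0$ on $[0,T/2]$ and $\int_0^Tk=\log3$. Put $K(y)=\int_0^yk$. Let $S$ be smooth, with $S(x)=\pm1$ for $\pm x\ge1/3$. Consider
\[
\xi'=k(y)(\xi-S(\eta)),\qquad \eta'=k(y+T/2)(S(\xi)-\eta),\qquad \xi(0)=2\lambda-3,\quad\eta(0)=0,
\]
where the right-hand sides are multiplied by a smooth compactly supported function of $(\xi,\eta)$ equal to $1$ on $[-1,1]^2$. Put
\[
P=\int_0^Te^{K(y)-\nu y}\,dy,\qquad Q=P-\int_0^Te^{-\nu y}\,dy,\qquad
\zeta=\kappa\Big(\xi+\frac{\nu P(2\lambda-3)}{3\omega-1},\ \eta\Big).
\]
For small $\kappa$, the equation for $\zeta$ has a right-hand side $W$ of the required kind.

Given $(e_n)_{n\ge0}\in\{-1,1\}^{\mathbb N}$, put $\xi_n=2\sum_{m\ge0}3^{-m-1}e_{n+m}$. Then $e_n\xi_n\in[1/3,1]$ and $\xi_{n+1}=3\xi_n-2e_n$. Choose $\lambda\in I$ with $2\lambda-3=\xi_0$. Distinct sequences give distinct values of $\lambda$.

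Suppose that $\xi(nT)=\xi_n$ and $|\eta(nT)|\le1$. During the next half period, $\xi$ is constant and $\eta-e_n$ is divided by $3$, so that $e_n\eta\in[1/3,1]$ at its end. During the following half period, $\eta$ is constant and $S(\eta)=e_n$. Hence
\[
\xi(nT+y)=e_n+e^{K(y)}(\xi_n-e_n)\qquad(0\le y\le T).
\]
The solution stays in $[-1,1]^2$ and $\xi((n+1)T)=\xi_{n+1}$, so by induction this formula holds for all $n$.

Put $\Sigma=\sum_n\omega^ne_n$. The recursion for $\xi_n$ gives $(3\omega-1)\sum_n\omega^n\xi_n=2\omega\Sigma-\xi_0$. Therefore
\[
\varphi(\lambda)=\frac1\nu+\kappa\sum_n\omega^n(P\xi_n-Qe_n)+\frac{\kappa P\xi_0}{3\omega-1}
=\frac1\nu+\kappa\Big(\frac{2\omega P}{3\omega-1}-Q\Big)\Sigma.
\]
The coefficient of $\Sigma$ is positive, because $2\omega>3\omega-1>0$ and $P>Q$. Finally,
\[
\Sigma=\sum_m2^{-m}e_{2m}+\omega\sum_m2^{-m}e_{2m+1},
\]
and the two sums range independently over $[-2,2]$. So $\Sigma$ takes each value in $(-2-\sqrt2,\,2+\sqrt2)$ for uncountably many sequences.
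\end{proof}

\section{Conclusions}

Under (H1)--(H3), the number of controls of a scalar equation is governed by $\sigma=r(a-1)/(aL-1)$. For $\sigma>1$, almost every target has finitely many controls, all nondegenerate, and the stopping rule of the bisection algorithm measures the true error up to a constant depending on the target. For $\sigma<1$, finiteness can fail on a set of positive measure. For systems it can fail on an interval, even with smooth data.

We have not decided the borderline cases $\sigma=1$ and $q=\sigma$, and we do not claim that the dimension bound $1/\sigma$ is optimal for finite $r$. We also leave open whether a similar result holds for the scalar Caputo equations proposed in \cite{psd}, whose memory makes the phase space infinite-dimensional.

\begin{thebibliography}{99}

\bibitem{psd} Precup, R.; Stan, A.; Du, W.-S. Control of semilinear differential equations with moving singularities. arXiv:2505.11531, \textbf{2025}.

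\bibitem{sard} Sard, A. The measure of the critical values of differentiable maps. \textit{Bull. Amer. Math. Soc.} \textbf{1942}, 48, 883--890.

\bibitem{betti} Yomdin, Y. Global bounds for the Betti numbers of regular fibers of differentiable mappings. \textit{Topology} \textbf{1985}, 24, 145--152.

\bibitem{yc} Yomdin, Y.; Comte, G. \textit{Tame Geometry with Application in Smooth Analysis}; Lecture Notes in Mathematics 1834; Springer: Berlin, 2004.

\bibitem{bdl} Bolte, J.; Daniilidis, A.; Lewis, A. A nonsmooth Morse--Sard theorem for subanalytic functions. \textit{J. Math. Anal. Appl.} \textbf{2006}, 321, 729--740.

\bibitem{lrt} Lerario, A.; Rizzi, L.; Tiberio, D. Sard properties for polynomial maps in infinite dimension. arXiv:2407.02296, \textbf{2024}.

\bibitem{ks} Kolyada, S.; Snoha, L. Topological entropy of nonautonomous dynamical systems. \textit{Random Comput. Dynam.} \textbf{1996}, 4, 205--233.

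\bibitem{bowen} Bowen, R. Entropy for group endomorphisms and homogeneous spaces. \textit{Trans. Amer. Math. Soc.} \textbf{1971}, 153, 401--414.

\bibitem{volume} Yomdin, Y. Volume growth and entropy. \textit{Israel J. Math.} \textbf{1987}, 57, 285--300.

\bibitem{burguet} Burguet, D. Symbolic extensions in intermediate smoothness on surfaces. \textit{Ann. Sci. \'Ec. Norm. Sup\'er.} \textbf{2012}, 45, 337--362.

\bibitem{complexity} Yomdin, Y. Semialgebraic complexity of functions. \textit{J. Complexity} \textbf{2005}, 21, 111--148.

\bibitem{dl} DeVore, R.A.; Lorentz, G.G. \textit{Constructive Approximation}; Springer: Berlin, 1993.

\bibitem{saks} Saks, S. \textit{Theory of the Integral}, 2nd ed.; Dover: New York, 1964.

\bibitem{garg} Garg, K.M. On level sets of a continuous nowhere monotone function. \textit{Fund. Math.} \textbf{1963}, 52, 59--68.

\bibitem{kmy} Kaplan, J.L.; Mallet-Paret, J.; Yorke, J.A. The Lyapunov dimension of a nowhere differentiable attracting torus. \textit{Ergodic Theory Dynam. Systems} \textbf{1984}, 4, 261--281.

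\end{thebibliography}
\end{document}
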